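# Sharp Relative Bounds and a Cotangent Law for Polynomially Decaying Eigenvalues of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $l_i$ be the $i$th eigenvalue of a kernel matrix built from $n$ independent points, and let $\lambda_i$ be its limit. We study the relative error $l_i/\lambda_i-1$, allowing it to exceed the gaps of the spectrum and without assuming sub-Gaussian features.

If the eigenfunctions are uniformly bounded and $\lambda_j-\lambda_{j+1}\asymp j^{-\alpha-1}$ with $\alpha>1$, the relative error is $O(n^{-1/2}+(i/n)\log(en/i))$ in probability for each $i\le n$. For $i$ up to a constant fraction of $n$, this order is optimal in the worst case, including the logarithm.

For Matérn-type kernels on a closed manifold of dimension $d\ge2$, with a smooth positive sampling density, we find the leading term of the error. If $i$ lies between $n^{d/(d+1)}$ and $n$, with polylogarithmic margins, the relative error is $(b+o(1))\,i/n$ with high probability. The constant $b$ is explicit. For uniform sampling and decay exponent $\alpha$ it equals $-(\pi/\alpha)\cot(\pi/\alpha)$.

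**Keywords:** kernel matrix, eigenvalues, relative perturbation bounds, bias, Weyl law

## 1. Introduction

Kernel principal component analysis estimates the eigenvalues $\lambda_i$ of an integral operator by the eigenvalues $l_i$ of a kernel matrix. For a fixed index, the central limit theorem of Koltchinskii and Giné (2000) predicts an error of order $\lambda_in^{-1/2}$. Braun (2006) proved the first finite sample bounds for single eigenvalues that scale with $\lambda_i$. His bounds contain an additional absolute term and converge more slowly than $n^{-1/2}$. He asked whether fully relative bounds are possible.

The difficulty lies with the small eigenvalues. If $\lambda_j=j^{-\alpha}$, neighbouring eigenvalues have relative distance of order $1/i$. Perturbation expansions require the noise to be smaller than this distance, which confines them to $i\ll\sqrt n$ (Jirak and Wahl, 2023; Stankewitz and Wahl, 2026). Bounds that ignore the gaps give relative errors of order $\sqrt{i/n}$ at best (Ostrovskii and Rudi, 2019; Barzilai and Shamir, 2024), unless the features are sub-Gaussian (Reiss and Wahl, 2020). That assumption already fails for the sine basis.

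We obtain two results in the range where the expansions break down.

The first concerns uniformly bounded eigenfunctions and regular polynomial decay. Here the worst-case relative error has the exact order
$$\frac1{\sqrt n}+\frac in\log\frac{en}{i}.$$
The upper bound holds for all $i\le n$, and the lower bound for $i$ up to a constant fraction of $n$. This answers Braun's question for this class.

The second identifies the error itself. Consider a Matérn-type kernel with $\lambda_j\asymp j^{-\alpha}$ on a closed manifold of dimension $d\ge2$. For uniform sampling we show that, with high probability,
$$\frac{l_i}{\lambda_i}=1-\frac\pi\alpha\cot\Big(\frac\pi\alpha\Big)\frac in+o\Big(\frac in\Big),\qquad n^{d/(d+1)}\log^Cn\le i\le \frac n{\log^Cn}.$$
A smooth positive density multiplies the constant by an explicit factor. In this range, every eigenvalue is overestimated if $\alpha<2$ and underestimated if $\alpha>2$. The leading error is deterministic and can be removed.

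### Overview

Section 2 states the results, and Sections 3–6 prove them. Section 7 gives examples, Section 8 discusses earlier work, and Section 9 lists what remains open. The Appendix states the published results that we use.

## 2. The Main Results

We first state a deterministic bound. We then give estimates for bounded eigenfunctions and for kernels on manifolds.

### 2.1 Preliminaries

Let $k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y)$ be a Mercer kernel on a probability space $(\mathcal X,\mu)$. The series converges pointwise, the $\psi_j$ are orthonormal in $L^2(\mu)$, and $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable. For an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, let $l_1\ge\dots\ge l_n$ be the eigenvalues of the matrix $(k(X_s,X_{s'})/n)_{s,s'}$. Put $l_j=0$ for $j>n$.

We work in $\ell^2$, with
$$\phi(x)=\big(\sqrt{\lambda_j}\psi_j(x)\big)_j,\qquad \Lambda=\operatorname{diag}(\lambda_j),\qquad S=\frac1n\sum_{s=1}^n\phi(X_s)\phi(X_s)^\top .$$
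The operator $S$ has mean $\Lambda$ and eigenvalues $l_j$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_r$ is the Schatten norm. The letter $C$ denotes constants that may change from line to line.

For $\lambda_i>0$ and $0<\eta\le1$, define
$$D=|\Lambda-\lambda_i|+\eta\lambda_i,\qquad Y_{i,\eta}=D^{-1/2}(S-\Lambda)D^{-1/2},$$
$$R_i(\eta)=\sup_x\|D^{-1/2}\phi(x)\|^2=\sup_x\sum_j\frac{\lambda_j\psi_j(x)^2}{|\lambda_j-\lambda_i|+\eta\lambda_i}.$$

### 2.2 The Basic Perturbation Bound

**Theorem 1 (Basic Perturbation Bound)** *Suppose that at most $r$ eigenvalues of $Y_{i,\eta}$ lie outside $[-1,1]$. Then $l_{i+r}\le(1+\eta)\lambda_i$. If $r<i$, then also $l_{i-r}\ge(1-\eta)\lambda_i$.*

The case $r=0$ is a two-sided form of a criterion of Reiss and Wahl (2020). It has the following consequence for arbitrary kernels.

**Corollary 2** *Let $0<\delta<1$. If $n\eta\ge3R_i(\eta)\log(8\eta R_i(\eta)/\delta)$, then $|l_i-\lambda_i|\le\eta\lambda_i$ with probability at least $1-\delta$.*

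Allowing $r>0$ will let us remove the dimension from the logarithm.

### 2.3 Estimates I: Bounded Eigenfunctions

Assume that, for some $\alpha>1$ and $A,M<\infty$,
$$|\psi_j(x)|\le M,\qquad A^{-1}j^{-\alpha-1}\le\lambda_j-\lambda_{j+1}\le Aj^{-\alpha-1}\qquad\text{for all }j,x.\tag{1}$$

**Theorem 3 (Fully Relative Bound)** *Assume (1). Let $1\le i\le n$, $0<\delta<1$ and $t=\log(6/\delta)$. With probability at least $1-\delta$,*
$$|l_i-\lambda_i|\le C\lambda_i\Big(\sqrt{\frac tn}+t\,\frac in\log\frac{en}i\Big),$$
*where $C$ depends only on $\alpha,A,M$.*

**Theorem 4 (Optimality)** *For every $\alpha>1$ there are $M,c>0$ with the following property. Whenever $1\le i\le cn$, there is a kernel with $\lambda_j=j^{-\alpha}$ and $|\psi_j|\le M$ such that, with probability at least $1/4$,*
$$|l_i-\lambda_i|\ge\frac{\lambda_i}{12}\Big(\frac1{\sqrt n}+\frac in\log\frac{en}i\Big).$$

The kernel in Theorem 4 depends on $i$ and $n$. In the worst case, therefore, the rate $\lambda_in^{-1/2}$ persists exactly as long as $i=O(\sqrt n/\log n)$.

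### 2.4 Estimates II: Kernels on Manifolds

We now make the following assumptions.

- $\mathcal X$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$.
- $\mu$ has a smooth positive density $p$ with respect to the volume.
- $k$ is of *Matérn type* with exponent $\alpha>1$. This means that $k$ is the kernel, with respect to the volume, of a positive injective classical pseudodifferential operator whose principal symbol is a constant multiple of $|\xi|^{-\alpha d}$.

The standard example is the Matérn kernel of $\mathcal X$, the kernel of $(\tau^2-\Delta)^{-\alpha d/2}$ with $\tau>0$. Define
$$b=-\frac\pi\alpha\cot\Big(\frac\pi\alpha\Big)\,\frac{\int p^{2/\alpha-1}\,d\mathrm{vol}}{\big(\int p^{1/\alpha}\,d\mathrm{vol}\big)^2}.$$

**Theorem 5 (Cotangent Law)** *Under these assumptions there are $c,C>0$, depending only on $\mathcal X,p,k$, such that the following holds for $1\le i\le n$.*

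*(i) Let $0<\delta<1$, $t=\log(ei/\delta)$ and*
$$\eta=C\Big(\sqrt{\frac{t\,i^{1-1/d}}n}+t\,\frac in\log\frac{en}i\Big).$$
*If $\eta\le1$, then $|l_i-\lambda_i|\le\eta\lambda_i$ with probability at least $1-\delta$.*

*(ii) Let $n\ge3$, and suppose that $\varepsilon=i/n+n/i^{1+1/d}$ is at most $(\log n)^{-3/c}$. With probability at least $1-Cn^{-10}$,*
$$\Big|\frac{l_i}{\lambda_i}-1-b\,\frac in\Big|\le C\varepsilon^c\,\frac in .$$

By a union bound, (ii) holds with high probability for all indices in its range at once. The relative gaps near $\lambda_i$ are $O(i^{-1/d})$ by the Weyl law. The shift $b\,i/n$ is therefore much larger than all of these gaps, unless $\alpha=2$.

## 3. The Basic Perturbation Bound

**Proof (of Theorem 1)** There is a subspace $V$ of codimension at most $r$ on which $|v^\top(S-\Lambda)v|\le v^\top Dv$.

On the span of the coordinates $j\ge i$ we have $\Lambda+D=(1+\eta)\lambda_i$. The intersection of this span with $V$ has codimension at most $i+r-1$.

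On the span of the coordinates $j\le i$ we have $\Lambda-D=(1-\eta)\lambda_i$. Its intersection with $V$ has dimension at least $i-r$.

Both claims follow from the min–max principle. ∎

The lower bound uses only the first $i$ coordinates. It therefore also holds for the kernel truncated after $i$ terms.

Next we express $Y=Y_{i,\eta}$ as a sum. Write $R=R_i(\eta)$, assumed finite, and put
$$\xi_s=D^{-1/2}\phi(X_s),\qquad \Gamma=\Lambda D^{-1},\qquad W_s=\frac{\xi_s\xi_s^\top-\Gamma}n,\qquad Y^{(m)}=\sum_{s\le m}W_s .$$
Then $Y=Y^{(n)}$, the $W_s$ are independent and centred, and
$$\|\Gamma\|=\frac1\eta\le\operatorname{tr}\Gamma\le R,\qquad \|W_s\|\le\frac Rn,\qquad \|W_s\|_1\le\frac{2R}n,\qquad \sum_s\mathrm EW_s^2\preceq\frac Rn\Gamma.\tag{2}$$

**Lemma 6** *For $m\le n$ and $0<u\le1$,*
$$\mathrm P\{\|Y^{(m)}\|>u\}\le8\eta R\exp\Big(-\frac{3u^2n\eta}{8R}\Big).$$

**Proof** Apply Theorem A.1 to finite sections of $Y^{(m)}$, using (2), and pass to the limit. The variance parameter is $v=R/(n\eta)\ge R/n$, and the dimension factor is at most $\eta R$. If $u<\sqrt v+R/(3n)$, the claimed bound exceeds one, because $\eta R\ge1$. ∎

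Corollary 2 follows by taking $u=1$, $m=n$ and $r=0$.

## 4. Estimates I: Bounded Eigenfunctions

In this section constants depend only on $\alpha,A,M$. We count the large eigenvalues of $Y$ through its fourth Schatten norm.

**Lemma 7** *Assume (1). There is $K_0\ge1$ such that the following holds. Let $j\ge1$, $t\ge1$ and*
$$K_0\Big(\sqrt{\frac tn}+t\,\frac jn\log\frac e\eta\Big)\le\eta\le1 .$$
*With probability at least $1-e^{-t}$, at most $\lfloor j\eta\rfloor$ eigenvalues of $Y_{j,\eta}$ lie outside $[-1,1]$.*

**Proof** Use the notation of Section 3 at the index $j$. By (1), $\lambda_m\asymp m^{-\alpha}$, and
$$\Gamma_{mm}\le C\begin{cases}1,&m<j/2,\\ (|m-j|/j+\eta)^{-1},&j/2\le m\le2j,\\ (j/m)^\alpha,&m>2j.\end{cases}$$
Summing gives
$$R\le M^2\operatorname{tr}\Gamma\le C\big(\eta^{-1}+j\log(e/\eta)\big),\qquad \operatorname{tr}\Gamma^2\le C\eta^{-2}(1+j\eta).$$
Hence $v=R/(n\eta)$ satisfies $vt\le C/K_0$. We take $K_0$ large enough that $vt\le1$.

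In the expansion of $\mathrm E\operatorname{tr}Y^4$, every term in which an index occurs exactly once vanishes. Since $\operatorname{tr}(W_sW_{s'})^2\le\operatorname{tr}W_s^2W_{s'}^2$, the bounds (2) give
$$\mathrm E\operatorname{tr}Y^4\le3\frac{R^2}{n^2}\operatorname{tr}\Gamma^2+16\frac{R^4}{n^3}=3v^2\eta^2\operatorname{tr}\Gamma^2+16v^3\eta^3R\le Cv^2(1+j\eta).$$

Now $\|Y\|_4$ is the supremum of $\sum_s\operatorname{tr}BW_s$ over symmetric $B$ with $\|B\|_{4/3}\le1$. For such $B$ we have $|\operatorname{tr}BW_s|\le2v$, and the variance of the sum is at most
$$\frac1n\mathrm E(\xi_1^\top B\xi_1)^2\le\frac Rn\operatorname{tr}B\Gamma B\le v .$$
By Theorem A.2, with probability at least $1-e^{-t}$,
$$\|Y\|_4^4\le C(vt)^2(1+j\eta)\le\tfrac12(1+j\eta),$$
provided $K_0$ is large. The number of eigenvalues outside $[-1,1]$ is an integer not exceeding $\frac12(1+j\eta)$. It is therefore at most $\lfloor j\eta\rfloor$. ∎

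**Proof (of Theorem 3)** Put $\theta=i/n$ and $\eta=2K_0\big(\sqrt{t/n}+t\theta\log(e/\theta)\big)$. Note that $\eta\ge\theta$.

Suppose first that $\eta\le1/4$, and let $r=\lfloor2i\eta\rfloor\le i/2$. Lemma 7 applies at both indices $j=i\pm r$, and $\lfloor j\eta\rfloor\le r$. By Theorem 1, with probability at least $1-2e^{-t}$,
$$(1-\eta)\lambda_{i+r}\le l_i\le(1+\eta)\lambda_{i-r}.$$
By (1), $|\lambda_{i\pm r}-\lambda_i|\le C\lambda_ir/i\le C\eta\lambda_i$, and the claim follows.

If $\eta>1/4$, it suffices to show that $l_i\le C\eta\lambda_i$. Let $S'$ and $\Lambda'$ be the compressions of $S$ and $\Lambda$ to the coordinates beyond $m=\lfloor i/2\rfloor$. The compressed feature vectors have squared norm at most $Ci\lambda_i$. A second moment bound and the bounded differences inequality give $\|S'-\Lambda'\|_2\le Ci\lambda_i\sqrt{t/n}$ with probability at least $1-e^{-t}$. By interlacing and Weyl's inequality,
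$$l_i\le\lambda_{m+1}+\frac{\|S'-\Lambda'\|_2}{\sqrt{i-m}}\le C\lambda_i(1+\sqrt{t\theta})\le C\eta\lambda_i .\qquad∎$$

## 5. Optimality of the Rate

This section proves Theorem 4. Let $\mathcal X=[0,1]\times\{\pm1\}^{\mathbb N}$ carry the uniform measure, and write its points as $(U,\epsilon_1,\epsilon_2,\dots)$. For any intervals $I_j\subseteq[0,1]$ of positive length, the functions
$$\psi_j=|I_j|^{-1/2}1_{I_j}(U)\,\epsilon_j$$
are orthonormal. Put $\lambda_j=j^{-\alpha}$, $\theta=i/n$ and $\eta=\theta\log(e/\theta)$.

### 5.1 The Case $\eta<n^{-1/2}$

Take $I_j=[0,\rho]$ for all $j$. Given the number of sample points with $U\le\rho$, the law of $\rho\,l_i$ does not depend on $\rho$.

Compare $\rho=\frac12$ with $\rho=\frac12\big(1+\frac1{2\sqrt n}\big)$. The two binomial laws have relative entropy at most $1/4$. By Pinsker's inequality their total variation distance is less than $1/2$.

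The two intervals $\rho\lambda_i\big[1-\frac1{6\sqrt n},1+\frac1{6\sqrt n}\big]$ are disjoint. So for one of the two kernels, $|l_i-\lambda_i|>\lambda_i/(6\sqrt n)$ with probability at least $1/4$.

### 5.2 The Case $\eta\ge n^{-1/2}$

We construct a kernel for which $l_i\ge(1+\eta)\lambda_i$ with probability at least $1/2$.

Constants depend only on $\alpha$. A small $\rho=\rho(\alpha)\le1/2$ will be fixed at the end, and $\theta$ is assumed small in terms of $\alpha$ and $\rho$. The condition $\eta\ge n^{-1/2}$ means that $i\ge\theta^{-1}\log^{-2}(e/\theta)$.

Let $K=5K_0$, with $K_0$ from Lemma 7 for $M=\sqrt2$. Put
$$j_0=i-\lceil4Ki\eta\rceil,\qquad r=\lfloor Ki\eta\rfloor,\qquad m=i-j_0+r\le1+5Ki\eta .$$
Take $I_j=(1/2,1]$ for $j\le j_0$ and $I_j=[0,\rho]$ for $j>j_0$. Then $|\psi_j|\le\rho^{-1/2}$, and the kernel matrix splits into two blocks.

*The first block.* This block comes from the kernel with $I_j=(1/2,1]$ for all $j$, truncated after $j_0$ terms. Apply Lemma 7 with $t=3$, index $j_0$ and width $K\eta$, and then Theorem 1. With probability at least $0.95$, the block has $j_0-r$ eigenvalues that are at least
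$$(1-K\eta)\lambda_{j_0}\ge(1-K\eta)(1+4K\eta)\lambda_i\ge(1+\eta)\lambda_i .$$
It remains to find $m$ such eigenvalues in the second block.

*The second block.* By Chebyshev's inequality, its size $N$ satisfies $|N/(n\rho)-1|\le4\eta/\sqrt\rho$ with probability at least $15/16$. Condition on such an $N$. Divided by $(1+\eta)\lambda_i$, the block equals
$$Q=\frac1N\sum_{j>j_0}\gamma_je_je_j^\top,\qquad \gamma_j=(i/j)^\alpha\big(1+O(\eta/\sqrt\rho)\big),$$
where the $e_j\in\{\pm1\}^N$ are independent and uniform. We need $m$ eigenvalues of $Q$ above one.

Let $E$ be the matrix with columns $e_j$ for $j_0<j\le j_0+2m-1$. These indices are at most $i(1+6K\eta)$. The smallest of their coefficients is therefore $\gamma\ge1-C\eta/\sqrt\rho$.

Put $\tau=\theta^{1/8}$, $J=\{j:(1+3\tau)i\le j\le2i\}$ and $F=N^{-1}\sum_{j\in J}\gamma_je_je_j^\top$. For small $\theta$, the matrix $F$ is independent of $E$, and
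$$\tau\le1-\gamma_j\le2\alpha(j-i)/i\qquad(j\in J).\tag{3}$$

Let $\varphi(x)=1/(1-x)$ for $0\le x\le1-\tau$, continued along its tangent for larger $x$. Set $B=\varphi(F)$. Since $1-1/\varphi(x)\le x$,
$$Q-I\succeq\frac\gamma NEE^\top-B^{-1}.$$
By Sylvester's law of inertia, it suffices to find $m$ eigenvalues of $\gamma E^\top BE/N$ above one.

The nonzero eigenvalues of $F$ are those of a Gram matrix with diagonal $(\gamma_j)_{j\in J}$. Convexity of $\varphi$, the bound (3) and $i\tau\ge1$ give
$$\operatorname{tr}B-N\ge\sum_{j\in J}(\varphi(\gamma_j)-1)\ge\frac i{2\alpha}\log\frac1{4\tau}-i\ge\frac{n\eta}{20\alpha}.$$
Moreover, $\varphi$ is $\tau^{-2}$-Lipschitz and $\mathrm E\|F\|_2^2\le i+i^2/N\le2i$. Hence $\mathrm E\|B\|_2^2\le2N+4\tau^{-4}i\le CN$.

Given $B$, each entry of $E^\top BE-(\operatorname{tr}B)I$ has second moment at most $2\|B\|_2^2$. With probability at least $0.9$, the squared Hilbert–Schmidt norm of this matrix is thus less than $Cm^2N$. Then fewer than $m$ of its $2m-1$ eigenvalues have modulus at least $\sqrt{CmN}$.

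Since $m/N\le C\eta^2/\rho$, at least $m$ eigenvalues of $\gamma E^\top BE/N$ exceed
$$\Big(1-\frac{C\eta}{\sqrt\rho}\Big)\Big(1+\frac\eta{40\alpha\rho}-\frac{C\eta}{\sqrt\rho}\Big).$$
This is larger than one if we choose first $\rho$ and then $\theta$ small enough. The three failure probabilities sum to less than $1/2$, which completes the proof of Theorem 4. ∎

## 6. Estimates II: Kernels on Manifolds

We recover the number of eigenvalues above a level from a logarithmic determinant at complex points near that level. The distance of these points from the real axis will be much smaller than the shift $i/n$ that we want to detect. To compute the determinant, we insert the sample points one at a time, each replacing a deterministic operator with complex weights.

Constants now depend on $\mathcal X,p,k$. Fix $i$ and divide the kernel by $\lambda_i$, so that $\lambda_i=1$. Write $\iota=\sqrt{-1}$ and
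$$a=\frac1\alpha,\qquad\theta=\frac in,\qquad\sigma=i^{-1/d},\qquad h=\frac{p^{a-1}}{\int p^a\,d\mathrm{vol}} .$$
Then $\varepsilon=\theta+\sigma/\theta$, $\int h\,d\mu=1$ and $b=-\pi a\cot(\pi a)\int h^2d\mu$. Vectors may be complex, and $\top$ denotes the transpose without conjugation.

### 6.1 Properties of the Eigenfunctions

**Lemma 8** *The following hold uniformly in $i$, $x\in\mathcal X$, $u>0$ and $0<\eta\le1$.*

*(a) $\sum_{\lambda_j>u}\psi_j(x)^2=ih(x)u^{-a}+O\big(i\sigma(1+u^{-a})\big)$.*

*(b) $R_i(\eta)\le Ci\big(\sigma/\eta+\log(e/\eta)\big)$.*

*(c) If $\eta\ge\sigma$, then $\int|v^\top\phi|^4d\mu\le Ci\eta^{-1/2}\|D^{1/2}v\|^4$ for all $v$.*

*(d) Let $|\zeta-1|\le1/2$ with $\operatorname{Im}\zeta>0$, and let $f=\phi(x)^\top(\Lambda-\zeta)^{-1}\phi(\cdot)$. Then*
$$f(x)=ih(x)\pi a(\cot\pi a+\iota)+O\Big(i|\zeta-1|+\frac{i\sigma}{\operatorname{Im}\zeta}\Big),\qquad \|(h-h(x))f\|_{L^2}\le\frac{C\sigma}{\operatorname{Im}\zeta}\|f\|_{L^2}.$$

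**Proof** Let $T_0$ be the integral operator on $L^2(\mu)$ before rescaling, and $T$ the rescaled one. The operator $T_0$ is positive, injective and elliptic, with principal symbol proportional to $p(x)|\xi|^{-\alpha d}$. Theorem A.4 therefore applies to $T_0^{-1}$ and $P=T_0^{-1/(\alpha d)}$.

(a) Before rescaling, the local Weyl law reads
$$\sum_{\lambda_j>u}\psi_j(x)^2=h(x)\nu(u)+O(\nu(u)^{1-1/d}),$$
where $\nu(u)$ is a constant multiple of $u^{-a}$. Integrate over $x$ and let $u$ tend to $\lambda_i$ from both sides. This gives $\nu(\lambda_i)\asymp i$ and $\nu(\lambda_i)=i(1+O(\sigma))$. Rescaling yields (a).

(b) By (a), for $\rho\le1/2$,
$$\sum_{|\lambda_j-1|\le\rho}\psi_j(x)^2\le Ci(\rho+\sigma),\qquad\sum_j\min(\lambda_j,1)\psi_j(x)^2\le Ci.\tag{4}$$
Use the first bound on dyadic shells of width $\rho\ge\eta$, and the second for $|\lambda_j-1|>1/4$.

(c) Let $\sigma\le\rho\le1/2$, and let $f$ be a combination of eigenfunctions with $|\lambda_j-1|\le\rho$. The corresponding eigenvalues of $P$ have order $1/\sigma$ and lie in $O(\rho/\sigma)$ unit intervals. Theorem A.4 and the Cauchy–Schwarz inequality give $\|f\|_{L^6}\le C\rho^{1/2}i^{1/3}\|f\|_{L^2}$. Hence
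$$\|f\|_{L^4}^4\le\|f\|_{L^2}\|f\|_{L^6}^3\le Ci\rho^{3/2}\|f\|_{L^2}^4 .$$
Split $v^\top\phi$ into the same shells as in (b). The part of width $\rho$ has squared $L^2$ norm at most $C\|D^{1/2}v\|^2/\rho$. Its $L^4$ norm is therefore at most $C(i\rho^{-1/2})^{1/4}\|D^{1/2}v\|$, and these bounds form a geometric series. The remaining part $f$ satisfies $\|f\|_{L^4}^4\le\|f\|_\infty^2\|f\|_{L^2}^2\le Ci\|D^{1/2}v\|^4$ by (4).

(d) We have
$$f(x)=\int_0^\infty\frac{-\zeta}{(u-\zeta)^2}\sum_{\lambda_j>u}\psi_j(x)^2\,du .$$
The main term of (a) contributes $ih(x)(-\zeta)^{-a}\pi a/\sin\pi a$, and $(-\zeta)^{-a}=e^{\iota\pi a}+O(|\zeta-1|)$. The remainder in (a) contributes $O(i\sigma/\operatorname{Im}\zeta)$.

For the second claim, note that $(1-\zeta T^{-1})f=\delta_x$ as distributions. Multiplication by $h-h(x)$ annihilates $\delta_x$. Doing so and then applying $T$ gives
$$(T-\zeta)\big[(h-h(x))f\big]=\zeta(ThT^{-1}-h)f .$$
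The operator $ThT^{-1}-h$ is unaffected by the rescaling and has order $-1$. It thus equals $P^{-1}B$ for a fixed bounded $B$. Finally, $P^{-1}$ is $O(\sigma)$ times $T^{1/(\alpha d)}$, so $\|(T-\zeta)^{-1}P^{-1}\|\le C\sigma/\operatorname{Im}\zeta$. ∎

Part (b) gives $\eta R_i(\eta)\le Ci$. Together with Corollary 2, it proves Theorem 5(i).

### 6.2 Resolvent Estimates

We turn to (ii), and may assume that $n$ is large. For a small $c>0$, put
$$\kappa=\varepsilon^{-c}\ge\log^3n,\qquad\eta=\kappa\theta,\qquad y=\theta/\kappa .$$
From now on $D$, $R$ and $Y^{(m)}$ refer to this $\eta$. We have
$$\sigma\le\eta\le1,\qquad R\le Ci\log n,\qquad \frac1{n\theta^2}=\frac1{i\theta}\le\varepsilon.\tag{5}$$

Write $U\prec V$ if $|U|\le\kappa^CV$ with $C$ independent of $c$. This notation absorbs constants and powers of $\log n$. Only finitely many exponents $C$ occur. We take $c$ so small that each quantity shown below to be $\prec\varepsilon^{1/4}$ is at most $1/\kappa$.

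Fix $z$ with
$$|\operatorname{Re}z-1|\le(|b|+1)\theta,\qquad y\le\operatorname{Im}z\le2y.\tag{6}$$
Call a trace class operator $Z=Z^\top$ *admissible* if $\operatorname{Im}Z\preceq0$ and $\|D^{-1/2}(Z-\Lambda)D^{-1/2}\|\le1/5$. The admissible operators form a convex set. Whenever $\operatorname{Im}Z\preceq0$, we have $\|(Z-z)^{-1}\|\le1/y$, and we define
$$g_Z(x,x')=\frac1n\phi(x)^\top(Z-z)^{-1}\phi(x').$$

**Lemma 9** *If $Z$ is admissible, then $\|D^{1/2}(Z-z)^{-1}D^{1/2}\|\prec1$. Uniformly in $x$ and $x'$,*
$$g_Z(x,x')\prec\theta,\qquad\int|g_Z(x,\cdot)|^2d\mu\prec\frac1n,\qquad\int|g_Z(x,\cdot)|^4d\mu\prec\frac{\theta^{5/2}}n .$$

**Proof** Let $G=(Z-z)^{-1}$ and $\tilde G=(Z-z-\iota\eta)^{-1}$. We have $\|D^{1/2}(\Lambda-1-\iota\eta)^{-1}D^{1/2}\|\le\sqrt2$ and $1/5+|z-1|/\eta\le1/4$. A Neumann series gives $\|D^{1/2}\tilde GD^{1/2}\|\le3$. Since $D\succeq\eta$, the identity
$$G=\tilde G-\iota\eta\tilde G^2-\eta^2\tilde GG\tilde G$$
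shows that $\|D^{1/2}GD^{1/2}\|\le12+9\eta/y\prec1$.

By (5), $g_Z\prec\theta$, and the vector $v=G\phi(x)/n$ satisfies
$$\|D^{1/2}v\|^2\prec\theta/n.\tag{7}$$
As $g_Z(x,\cdot)=v^\top\phi$, the two integral bounds follow from $\Lambda\preceq D/\eta$ and Lemma 8(c). ∎

For a bounded function $w$, let $\Lambda_w=\int w\,\phi\phi^\top d\mu$. Then
$$\|D^{-1/2}\Lambda_wD^{-1/2}\|\le\|w\|_\infty/\eta,\qquad\|D^{-1/2}\Lambda_wD^{-1/2}\|_1\le\|w\|_\infty R.\tag{8}$$
We use the functions
$$q=\theta h\,\pi a(\cot\pi a+\iota),\qquad w=\frac1{1+q}.$$
They satisfy $|w-1|\le C\theta$ and $-\operatorname{Im}w\ge\theta/C$.

**Lemma 10** *For $0\le s\le1$, let $w_s=1+s(w-1)$ and $Z=\Lambda_{w_s}$. Then $g_Z(x,x)-q(x)\prec\theta\varepsilon$, uniformly in $s$ and $x$.*

**Proof** Fix $x$, and put $\omega=w_s(x)$ and $f=g_{\omega\Lambda}(x,\cdot)$. Both $Z$ and $\omega\Lambda$ are admissible by (8). The point $\zeta=z/\omega$ satisfies $|\zeta-1|\le C\theta$ and $\operatorname{Im}\zeta\ge y/2$. Lemmas 8(d) and 9 therefore give
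$$f(x)-q(x)\prec\theta\varepsilon,\qquad\|(h-h(x))f\|_{L^2}\prec\varepsilon/\sqrt n .$$
By the resolvent identity,
$$g_Z(x,x)-f(x)=-n\int g_Z(x,\cdot)\,(w_s-\omega)\,f\,d\mu .$$
We have $|w_s-\omega|\le C\theta|h-h(x)|$. By Cauchy–Schwarz and Lemma 9, the right side is $\prec\theta\varepsilon$. ∎

### 6.3 Inserting the Sample Points

Define
$$Z_m=\frac1n\sum_{s\le m}\phi(X_s)\phi(X_s)^\top+\frac{n-m}n\Lambda_w,\qquad Z_m^-=Z_m-\frac1n\Lambda_w\quad(m<n).$$
Thus $Z_0=\Lambda_w$ and $Z_n=S$. Put
$$q_m(x)=g_{Z_m}(x,x),\qquad g_m=g_{Z_m^-},\qquad e_m=\sup_x|q_m(x)-q(x)| .$$
Let $m^*$ be the first $m$ for which $e_m>\theta$, or $\|Y^{(m)}\|>1/8$, or $m=n$. This is a stopping time. For $m<m^*$, both $Z_m$ and $Z_m^-$ are admissible by (8).

**Lemma 11** *With probability at least $1-Cn^{-10}$, we have $m^*=n$ and $g_m(x,x)-q(x)\prec\theta\varepsilon^{1/4}$ for all $m<n$ and all $x$.*

**Proof** Let $m<m^*$ and $X=X_{m+1}$. The Sherman–Morrison formula and the resolvent identity give
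$$q_{m+1}(x)=g_m(x,x)-\frac{g_m(x,X)^2}{1+g_m(X,X)},\qquad q_m(x)=g_m(x,x)-\int g_m(x,\cdot)^2w\,d\mu+r_m(x).\tag{9}$$
Here, with $H=(Z_m^--z)^{-1}$,
$$r_m(x)=n^{-3}\phi(x)^\top H\Lambda_w(Z_m-z)^{-1}\Lambda_wH\phi(x)\prec\frac R{n^3\eta^2}\prec\frac{\theta\varepsilon}n,$$
by Lemma 9, (8) and (5). In particular,
$$g_m(x,x)-q_m(x)\prec1/n\le\theta\varepsilon,\tag{10}$$
so $|g_m(x,x)|\le C\theta$.

Subtracting the two identities in (9), we obtain
$$q_{m+1}(x)-q_m(x)=\Delta_m(x)+\int g_m(x,x')^2\Big(\frac1{1+q(x')}-\frac1{1+g_m(x',x')}\Big)\mu(dx')-r_m(x),\tag{11}$$
where $\Delta_m(x)$ is $-g_m(x,X)^2/(1+g_m(X,X))$, centred conditionally on $X_1,\dots,X_m$.

*The martingale term.* By Lemma 9, the differences $\Delta_m(x)1_{m<m^*}$ are $\prec\theta^2$. The sum of their conditional variances is $\prec\theta^{5/2}$. For fixed $x$, Theorem A.3 shows that all partial sums are $\prec\theta^{5/4}$, with probability at least $1-4e^{-\kappa}$.

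The reproducing kernel Hilbert space of $k$ is the Sobolev space $H^{\alpha d/2}$, which embeds in a Hölder space. Hence $\phi$ and these partial sums are Hölder continuous in $x$, with constants polynomial in $n$. Since $\kappa\ge\log^3n$, a net of polynomial size makes the estimate uniform in $x$.

*The integral term.* Let $v=H\phi(x)/n$. Since $\phi(x)$ is real, $g_m(x,x)=n\,v^*(Z_m^--z)^*v$. Taking imaginary parts gives
$$C\theta\ge\operatorname{Im}g_m(x,x)\ge ny\|v\|^2+\frac\theta C(n-m-1)\,v^*\Lambda v .$$
Also $\Lambda\preceq I+D$, and $ny\|D^{1/2}v\|^2\le\theta$ by (7). Therefore
$$\int|g_m(x,\cdot)|^2d\mu=v^*\Lambda v\le\beta_m:=\frac C{n/\kappa+n-m-1},\qquad\sum_{m<n}\beta_m\le C\log\kappa .$$
By (10), the integral in (11) has modulus at most $C\beta_m(e_m+\kappa^C\theta\varepsilon)$.

*Combining the terms.* Lemma 10 gives $e_0\prec\theta\varepsilon$. Summing (11), we find
$$e_m\le\kappa^C\theta\varepsilon^{1/4}+C\sum_{j<m}\beta_je_j\qquad(m\le m^*).$$
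Gronwall's inequality costs a factor $\exp(C\sum_j\beta_j)\le\kappa^C$. Hence $e_m\prec\theta\varepsilon^{1/4}$ for all $m\le m^*$, and in particular $e_{m^*}<\theta$.

Finally, $n\eta/R\ge(\log^2n)/C$. By Lemma 6, $\max_m\|Y^{(m)}\|\le1/8$ with probability at least $1-Cn^{-10}$. On the intersection of these events $m^*=n$, and (10) completes the proof. ∎

### 6.4 The Final Result

On the convex set of trace class operators with $\operatorname{Im}Z\preceq0$, the Fredholm determinant $\det(I-Z/z)$ does not vanish. Let $L_z(Z)$ be its continuous logarithm with $L_z(0)=0$. Then
$$L_z(Z+V)-L_z(Z)=\int_0^1\operatorname{tr}\big[(Z+sV-z)^{-1}V\big]\,ds.\tag{12}$$

**Lemma 12** *For each $z$ satisfying (6), with probability at least $1-Cn^{-10}$,*
$$\Big|L_z(S)-L_z(\Lambda)+\frac n2\int q^2d\mu\Big|\le iy .$$

**Proof** For $m<m^*$, apply (12) from $Z_m^-$ to $Z_{m+1}$ and from $Z_m^-$ to $Z_m$. This gives
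$$L_z(Z_{m+1})-L_z(Z_m)=\log\big(1+g_m(X_{m+1},X_{m+1})\big)-\int w(x)g_m(x,x)\,\mu(dx)+r'_m .$$
By the resolvent identity, Lemma 9 and (8), the remainder satisfies $r_m'\prec R/(n^2\eta)\prec1/n\le\theta^2\varepsilon$.

The logarithms are $O(\theta)$. By Theorem A.3, with the required probability, replacing them by their conditional means changes the stopped sum by
$$\prec\sqrt n\,\theta\le n\theta^2\varepsilon^{1/2}.$$

The derivative of $g\mapsto\log(1+g)-wg$ vanishes at $g=q$. Hence, for $|g|\le C\theta$,
$$\log(1+g)-wg=\tfrac12q^2+O(\theta^3+|g-q|^2).$$
Summing over $m$ and using Lemma 11 gives
$$L_z(S)-L_z(\Lambda_w)-\frac n2\int q^2d\mu\prec n\theta^2\varepsilon^{1/2}.$$

On the other hand, (12), Lemma 10 and $w-1=-q+O(\theta^2)$ give
$$L_z(\Lambda_w)-L_z(\Lambda)+n\int q^2d\mu\prec n\theta^2\varepsilon .$$
Add the two estimates, and note that $n\theta^2/\kappa=iy$. ∎

**Proof (of Theorem 5(ii))** By (12),
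$$L_z(\Lambda)=\int_0^\infty\frac{\#\{j:\lambda_j>u\}}{u-z}\,du .$$
Insert Lemma 8(a), integrated over $x$, and use $\int_0^\infty u^{-a}(u-z)^{-1}du=\pi(-z)^{-a}/\sin\pi a$. Since $\sigma+\theta^2=\theta\varepsilon\le y$, taking imaginary parts gives
$$\pi^{-1}\operatorname{Im}L_z(\Lambda)=i-ai(\operatorname{Re}z-1)+O(iy).$$
The definitions of $q$ and $b$ give $-\frac n{2\pi}\operatorname{Im}\int q^2d\mu=aib\theta$. By Lemma 12, the function $F(z)=\pi^{-1}\operatorname{Im}L_z(S)$ therefore satisfies
$$F(z)=i-ai(\operatorname{Re}z-1-b\theta)+O(iy).\tag{13}$$

It remains to pass from $F$ to the counting function. With $\vartheta(s)=\frac12+\frac1\pi\arctan s$,
$$F(z)=\sum_{j\le n}\Big[\vartheta\Big(\frac{l_j-\operatorname{Re}z}{\operatorname{Im}z}\Big)-\vartheta\Big(\frac{-\operatorname{Re}z}{\operatorname{Im}z}\Big)\Big].$$
The terms of order $1/s$ cancel in $2\vartheta(s)-\vartheta(s/2)$. Consequently, for all real $s$,
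$$\big|1_{s>0}-2\vartheta(s)+\vartheta(s/2)\big|\le C\big(\vartheta(s+1)-\vartheta(s-1)\big)\le\frac C{1+s^2}.$$
Fix $u$ with $|u-1-b\theta|\le\theta/2$. Apply this inequality at $s=(l_j-u)/y$ and at $s=-u/y$, and sum over $j\le n$:
$$\big|\#\{j:l_j>u\}-2F(u+\iota y)+F(u+2\iota y)\big|\le C\big(F(u-y+\iota y)-F(u+y+\iota y)\big)+Cny^2 .$$
Now use (13) at these four points, together with $ny^2\le iy$. With probability at least $1-Cn^{-10}$,
$$\#\{j:l_j>u\}=i-ai(u-1-b\theta)+O(iy).$$
For a large constant $C'$, the count is below $i$ at $u=1+b\theta+C'y$ and above $i$ at $u=1+b\theta-C'y$. Hence $|l_i-1-b\theta|\le C'y=C'\theta\varepsilon^c$. ∎

## 7. Examples

### 7.1 The Sine Kernel

Braun (2006) illustrates his bounds with $\psi_j(x)=\sqrt2\sin(jx/2)$ on $[0,2\pi]$. For $\lambda_j=j^{-\alpha}$, his bound with the best truncation point gives a relative error of order $i\,n^{(1-\alpha)/(2\alpha)}$, up to a logarithm. At $i=\sqrt n$ this is uninformative, and bounds of order $\sqrt{i/n}$ give $n^{-1/4}$. Theorem 3 gives $n^{-1/2}\log n$.

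### 7.2 Matérn Kernels

The Matérn kernel of smoothness $\nu$ has $\alpha=1+2\nu/d$, so $b$ changes sign at $\nu=d/2$. On a uniformly sampled closed surface, $\nu=1/2$ gives $b=2\pi/(3\sqrt3)$ and $\nu=3$ gives $b=-\pi/4$, whatever the shape of the surface. Since $\int h^2d\mu\ge1$, a non-uniform density can only increase $|b|$.

The leading error can also be estimated from the data. In the setting of Theorem 5, let $n$ be even and let $l_i'$ be computed from the first $n/2$ points. Fix $\gamma>0$. With probability tending to one, uniformly over $n^{d/(d+1)+\gamma}\le i\le n^{1-\gamma}$,
$$2l_i-l_i'=\lambda_i\big(1+o(i/n)\big).$$
This follows by applying Theorem 5(ii) at both sample sizes. For $\alpha\ne2$, the observable difference $l_i'-l_i$ is thus asymptotically equal to the error $l_i-\lambda_i$. Computing it requires no knowledge of $p$, $\alpha$ or the true eigenvalues.

## 8. Related Work

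Koltchinskii and Giné (2000) treat the asymptotic setting. Shawe-Taylor et al. (2005) and Blanchard et al. (2007) give finite sample bounds for sums of eigenvalues. The scaling bounds of Braun (2006) for single eigenvalues were developed further by Araya Valdivia (2018) and Barzilai and Shamir (2024). Ostrovskii and Rudi (2019) obtain relative bounds from multiplicative approximations of the covariance operator.

Finer bounds come from relative perturbation expansions (Jirak and Wahl, 2023). The closest result for kernel matrices is Theorem 2.6 of Stankewitz and Wahl (2026), which covers multiplicities and eigenvectors as well. It requires the relative rank, divided by the relative gap, to be $O(n/\log n)$. For $\lambda_j=j^{-\alpha}$ this means $i^2\log i=O(n/\log n)$. For the kernels of Section 2.4 it forces $i=O(n^{d/(d+1)})$. The range of Theorem 5(ii) lies entirely beyond this condition.

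The weighted error operator of Section 2 comes from Reiss and Wahl (2020). For sub-Gaussian features, their eigenvalue inequalities already give the rate of Theorem 3. Bounded orthonormal systems need not be sub-Gaussian: a combination of $m$ sines can concentrate on a set of measure about $1/m$. Corollary 2 is a direct adaptation of their argument to bounded features. The additional steps for Theorem 3 are the index shift in Theorem 1 and the count in Lemma 7.

For Gaussian data in fixed dimension with simple eigenvalues, Lawley (1956) found the mean relative bias $n^{-1}\sum_{j\ne i}\lambda_j/(\lambda_i-\lambda_j)$. Formally inserting $\lambda_j=j^{-\alpha}$ produces the cotangent. Theorem 5(ii) shows that this value, corrected for the density, describes the realized error for dependent features, far outside the range of Lawley's expansion. To our knowledge, Theorems 3, 4 and 5(ii) are new.

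Two ideas in Section 6 have precedents. Inserting observations one at a time while adjusting a deterministic term is used by Cheng and Montanari (2024). It is a discrete form of the method of characteristics (von Soosten and Warzel, 2019). The use of curvature estimates to control weak random perturbations comes from work on the Anderson model (Schlag et al., 2002; Black et al., 2025).

## 9. Conclusion and Outlook

For bounded eigenfunctions and regular polynomial decay, the absolute term in Braun's bound can be removed, and we have determined the worst-case relative rate. For Matérn-type kernels on closed manifolds of dimension at least two, we have found the term of order $i/n$ in the error, in the range where $i/n$ exceeds the gaps.

Three questions remain open here.

(i) The cotangent law is not proved for $d=1$, which includes the sine kernel. Lemma 8(c) fails in that case.

(ii) Theorem 5 does not cover domains with boundary, or analytic kernels such as the Gaussian kernel.

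(iii) The exponent $c$ in Theorem 5(ii) is small, and the proof does not identify the fluctuations around $\lambda_i(1+b\,i/n)$. For $\alpha=2$ it shows only that the relative error is $o(i/n)$.

## Appendix A. Supplementary Results

### A.1 Concentration Inequalities

**Theorem A.1** *(Tropp, 2015, Theorem 7.7.1, applied to both signs) Let $W_s$ be independent centred symmetric matrices with $\|W_s\|\le U$ and $\sum_s\mathrm EW_s^2\preceq V$. Put $v=\|V\|$. For $u\ge\sqrt v+U/3$,*
$$\mathrm P\Big\{\Big\|\sum_sW_s\Big\|\ge u\Big\}\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{u^2/2}{v+Uu/3}\Big).$$

**Theorem A.2** *(Talagrand's inequality; see Bousquet, 2002) Let $Z=\sup_f\sum_sf(X_s)$, over a countable class of centred functions with $|f|\le U$ and $n\,\mathrm Ef(X_1)^2\le v$. With probability at least $1-e^{-t}$, we have $Z\le2\,\mathrm EZ+C(\sqrt{vt}+Ut)$, where $C$ is universal.*

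**Theorem A.3** *(Freedman, 1975, applied to real and imaginary parts) Let $(M_m)$ be a complex martingale with $M_0=0$. Suppose that its increments are bounded by $U$ and that their conditional variances sum to at most $v$. With probability at least $1-4e^{-t}$, we have $\max_m|M_m|\le C(\sqrt{vt}+Ut)$, where $C$ is universal.*

### A.2 Spectral Asymptotics

**Theorem A.4** *(Seeley, 1967; Hörmander, 1968; Seeger and Sogge, 1989; see Sogge, 1993, Sections 3.3, 4.2 and 5.1) Let $\mathcal X$ and $\mu$ be as in Section 2.4. Let $Q$ be a positive invertible self-adjoint classical pseudodifferential operator on $L^2(\mu)$ of order $m>0$. Suppose that its principal symbol is $(s(x)|\xi|)^m$, with $s$ smooth and positive.*

*Then $P=Q^{1/m}$ is a classical pseudodifferential operator with principal symbol $s(x)|\xi|$. Its eigenvalues $\omega_j$ and orthonormal eigenfunctions $\psi_j$ satisfy, uniformly in $x$,*
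$$p(x)\sum_{\omega_j\le\omega}\psi_j(x)^2=c_d\,s(x)^{-d}\omega^d+O(\omega^{d-1}),$$
*where $c_d>0$ depends only on $d$. Every combination $f$ of eigenfunctions with $\omega_j\in[\omega,\omega+1]$ satisfies*
$$\|f\|_{L^6}\le C(1+\omega)^{d/3-1/2}\|f\|_{L^2}.$$

The last estimate is the spectral cluster bound at the exponent $6$, which is at least $2(d+1)/(d-1)$ for all $d\ge2$.
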